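# Consistency of Structural SVMs for the Quantification Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantification is the task of estimating what fraction of a population belongs to each class. A standard approach trains a structural SVM on a loss, such as the Kullback-Leibler divergence, that compares only the predicted and the true prevalences. Two objections have been raised against it. The SVM minimizes a loose upper bound on the loss, and the loss cannot tell a good classifier from one whose errors happen to cancel.

We ask what this method learns, and answer the question for every continuous loss of this kind. The structural surrogate is consistent if and only if there are two classes and the loss is *star-shaped*, a condition weaker than convexity. In that case, minimizing the surrogate also yields the most accurate classifier among those with the correct prevalence, although the loss never refers to accuracy. For convex losses we find the optimal score in closed form, and the exact relation between excess surrogate risk and quantification error. With three or more classes no loss is consistent. For the Kullback-Leibler divergence, a class of prevalence 1/3 can be estimated at over 43% in the limit.

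## 1 Introduction

In *quantification* [8], a learner uses labeled examples to estimate the class frequencies of an unlabeled collection. The simplest estimate classifies every item and counts the predictions. With two classes it is correct precisely when false positives (FP) and false negatives (FN) are equally frequent, which a classifier trained for accuracy has no reason to arrange. The quality of an estimate $q$ of the true prevalences $p$ is commonly measured by
$$\mathrm{KLD}(p,q)=\sum_j p_j\log\frac{p_j}{q_j}.$$

Esuli and Sebastiani [6] proposed to train on this loss with Joachims' multivariate structural SVM, SVM$^{perf}$ [9]. Their method, SVM(KLD), is now part of standard software, along with variants for other losses [14].

Kar, Li, Narasimhan, Chawla and Sebastiani [10] give two statistical reasons to distrust this approach. The first, following [1, 13], is that a pure quantification loss tolerates useless classifiers: tossing a coin of bias $p$ has zero KLD. This motivates *hybrid* measures that also reward accuracy. The second is that the structural surrogate need not be tight. Indeed, we will see that its minimum is positive whenever labels are noisy, so its being an upper bound does not even show that KLD tends to zero.

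Neither objection says which classifier the surrogate selects, and to our knowledge this has not been studied. In this paper we show that with two classes it selects the most accurate perfect quantifier, for all the losses in common use. We characterize the losses for which this happens, and prove that none exists for three or more classes.

Our consistency results concern the distribution from which the training data are drawn, and model classes rich enough to approach the minimum surrogate risk. For restricted classes, such as linear models in a fixed dimension, our bounds contain an approximation term that need not vanish.

## 2 Related Work

**Quantification methods.** Tasche [20] studies classifiers that are optimal at a given predicted prevalence, and shows that they threshold the posterior probability. He analyzes the Q-measure of [1], but explicitly leaves the method of [6] aside. His later notion of consistency under prior shift [21] is a different requirement from ours. Plug-in rules [16] and game-based algorithms [15] have optimality guarantees for many non-decomposable measures, but these say nothing about the structural surrogate. Kar, Narasimhan and Jain [11] study uniform convergence of structural surrogates and algorithms for minimizing them, without identifying the minimizer.

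**Consistency of max-margin losses.** Beyond the binary hinge loss [2], the known results are mostly negative. They include the multi-class 0-1 loss [12] and the multi-label F-measure [4]. Nowak-Vila, Rudi and Bach [17] consider symmetric losses on a finite set of at least three outputs that vanish only on the diagonal. They show that consistency forces such a loss to be a metric in which every triple has a median. Fei and Luo [7] show that this condition is not sufficient.

**Techniques.** We measure consistency through excess risk, as in [2]. Appendix A reduces the binary problem to minimizing the integral of a convex majorant of the loss. This is the same program as the dual of mean-based Bayesian persuasion, due to Dworczak and Martini [5], and our binary counterexample uses the pooling intervals familiar from that theory. The use of optimal transport in Appendix F parallels the formula for the max-margin Bayes risk in [17].

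## 3 Problem Setting

Let $(X,Y)$ be a random labeled point, with $X$ in a standard Borel space and $Y\in\{1,\dots,k\}$. Write $\Delta_k$ for the probability simplex, $e_j$ for its vertices, and $\eta(X)\in\Delta_k$ for the conditional law of $Y$. The prevalence vector $p=\mathbb E\eta$ is fixed throughout and has positive entries.

A *labeling* is a measurable function $h$ of $X$ with values in $\Delta_k$. It predicts the prevalences $\mathbb Eh$. A *score* is an integrable function $f$ of $X$ with values in $\mathbb R^k$. Its classifier $h_f$ picks a class of largest score, with a fixed rule for ties.

A *quantification loss* is a continuous function $D:\Delta_k\to[0,\infty)$ that vanishes exactly at $p$. Given $T$ samples, SVM$^{perf}$ minimizes
$$\widehat S(f)=\max_{\bar y_1,\dots,\bar y_T}\Big\{\widehat D\Big(\frac1T\sum_i e_{\bar y_i}\Big)+\frac1T\sum_i\big(f_{\bar y_i}(x_i)-f_{y_i}(x_i)\big)\Big\},$$
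where $\widehat D$ is the loss computed from the sample prevalences. The population version of this objective is
$$S(f)=\sup_h\big\{D(\mathbb Eh)+\mathbb E\langle h-\eta,f\rangle\big\}.$$
Put $S^*=\inf_fS(f)$ and $\mathcal E(f)=S(f)-S^*$. A sequence of scores is *minimizing* if $\mathcal E(f_n)\to0$.

**Definition 1 (Regularity).** A distribution is *regular* if $X$ has no atoms and $\Pr[\eta_i=c\,\eta_j>0]=0$ for all $i\ne j$ and $c>0$.

**Definition 2 (Consistency).** The loss $D$ is *consistent* if, on every regular distribution with prevalences $p$, every minimizing sequence satisfies $\mathbb Eh_{f_n}\to p$.

When $k=2$ we use scalar notation. The symbols $\eta,p,h$ refer to the positive class, $Y\in\{0,1\}$, $f$ is the difference of the two scores, and $h_f=\mathbb I[f>0]$. Regularity then says that $X$ has no atoms and $\eta$ has no atoms in $(0,1)$. Define
$$H_u=\mathbb I[\eta>u],\qquad G(u)=\mathbb EH_u .$$
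Whenever $X$ has no atoms, there is a function $V$ of $X$, uniform on $(0,1)$, of which $\eta$ is almost surely a non-increasing function [19]. We call $V$ the *rank*. It satisfies $H_u=\mathbb I[V<G(u)]$ almost surely.

On a regular distribution, $G$ is continuous on $(0,1)$ and has integral $p$. Hence $G(\theta)=p$ for some $\theta\in(0,1)$, and we set $h^*=H_\theta$. Any labeling with $\mathbb Eh=p$ has an error rate exceeding that of $h^*$ by $2\,\mathbb E\big[|h-h^*|\,|\eta-\theta|\big]$. Thus $h^*$ is the most accurate perfect quantifier, as in [20].

### 3.1 Performance Measures

**Definition 3 (Star-shaped loss).** The loss $D$ is *star-shaped* if $D(p+t(q-p))\le tD(q)$ for all $q$ and all $t\in[0,1]$.

For two classes, this says that $D(q)/|q-p|$ does not decrease as $q$ moves away from $p$. Every convex loss is star-shaped. So is the non-convex loss $\min\{(q-p)^2,|q-p|/10\}$.

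**KLD.** As in [10], we smooth KLD by adding $\sigma>0$ to every prevalence and renormalizing. We keep $\sigma$ fixed. The resulting loss is continuous and convex.

**Normalized KLD.** This loss equals $(1-z)/(1+z)$ with $z=e^{-\mathrm{KLD}}$. It is convex, since $z$ is concave in $q$ (a weighted geometric mean) and the outer function is convex and decreasing.

**Absolute, relative absolute and squared error.** These are convex as well. The last corresponds to the normalized squared score used in [10].

**Hybrid measures.** The measures $-$CQB, Q-measure, BAKLD, CQReward and BKReward of [10] are not quantification losses. We use only the following property of them: each is a continuous function of (FP, FN) that does not increase when both arguments grow by the same amount. We call any such function a *hybrid measure*.

## 4 Consistency of Structural SVMs for Quantification

Our main result follows from Theorems 5 and 9 below.

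**Theorem 4.** *A quantification loss is consistent if and only if $k=2$ and the loss is star-shaped.*

### 4.1 Binary Quantification

With two classes, both directions hold in a stronger form.

**Theorem 5.** *Let $k=2$.*

1. *If $D$ is star-shaped, then on every regular distribution, every minimizing sequence satisfies $\Pr[h_{f_n}\ne h^*]\to0$.*
2. *Otherwise, there is a regular distribution on which every minimizing sequence satisfies $\liminf_n|\mathbb Eh_{f_n}-p|>0$.*

The proof is in Appendix B. Thus any loss for which the surrogate always gets the prevalence right also gives the best possible accuracy at that prevalence. The shape of the loss matters: the losses $|q-p|^r$, $r>0$, all order classifiers identically, but only those with $r\ge1$ are consistent.

For convex losses the problem can be solved exactly. Let
$$\psi(c)=\int_0^1\big(c-D(G(u))\big)_+\,du,\qquad w(c)=\operatorname{diam}\{q:D(q)\le c\}.$$

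**Theorem 6.** *Let $k=2$, let $D$ be convex, and let $X$ have no atoms. Then $f^*=-D'(V)$ minimizes $S$, with $S^*=\int_0^1D(G(u))\,du$. For every $q\in[0,1]$,*
$$\inf\{\mathcal E(f):\mathbb Eh_f=q\}=\psi(D(q)).$$
*On a regular distribution, $\mathcal E(f)<\psi(c)$ also implies $\Pr[h_f\ne h^*]\le2w(c)$.*

See Appendix C for the proof. For SVM(KLD), the optimal score is
$$f^*=\frac{p-V}{(V+\sigma)(1-V+\sigma)}.$$
It depends on a point only through its rank, and it changes sign at rank $p$.

Suppose also that $\eta$ has a density bounded away from $0$ and $\infty$ near $\theta$. For KLD we then have $\psi(c)=\Theta(c^{3/2})$ and $w(c)=\Theta(\sqrt c)$ as $c\to0$. Hence
$$\mathrm{KLD}=O\big(\mathcal E(f)^{2/3}\big),\qquad \Pr[h_f\ne h^*]=O\big(\mathcal E(f)^{1/3}\big),$$
and the equality in Theorem 6 shows that both exponents are optimal. It also shows that regularity cannot be dropped. If $\Pr[\eta>u]<p<\Pr[\eta\ge u]$ for some $u$, then $\psi$ vanishes near zero.

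The surrogate in fact recovers the whole ranking.

**Theorem 7.** *Let $k=2$, let $D$ be strictly convex and differentiable on $(0,1)$, and let $\eta$ have no atoms. Then every minimizing sequence converges in probability to $-D'(V)$. Moreover, for every hybrid measure $\mathcal P$,*
$$\sup_{t\in\mathbb R}\mathcal P(\mathbb I[f_n>t])\longrightarrow\sup_h\mathcal P(h).$$

This is also proved in Appendix C. In the limit, one model trained on KLD alone optimizes every hybrid measure of [10], once its threshold is moved.

The next result, proved in Appendix D, carries these statements over to finite samples.

**Theorem 8.** *Let $k=2$ and let $D$ be star-shaped. Let $\mathcal F_R$ be the ball of radius $R$ in a separable reproducing kernel Hilbert space with a measurable kernel bounded by $1$. Let $\hat f$ minimize $\widehat S$ over $\mathcal F_R$ on $T$ independent samples. For a universal constant $C$, with probability at least $1-\delta$,*
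$$\mathcal E(\hat f)\le\inf_{f\in\mathcal F_R}\mathcal E(f)+2\|\widehat D-D\|_\infty+CR\sqrt{\frac{\log(2/\delta)}{T}}.$$
*Suppose further that the distribution is regular, the space is dense in $L^1$, $R\to\infty$ with $R=o(\sqrt T)$, and $\|\widehat D-D\|_\infty\to0$ in probability. Then $\Pr[h_{\hat f}\ne h^*]\to0$ in probability.*

For smoothed KLD, $\|\widehat D-D\|_\infty$ is of order $T^{-1/2}$ in probability. So SVM(KLD) with a Gaussian kernel and such radii converges to $h^*$ on every regular distribution on $\mathbb R^d$.

*Related work of Nowak-Vila et al.*: KLD is not a metric, but there is no conflict with [17]. That work considers many independent examples with a fixed output set. In SVM$^{perf}$ the whole sample is a single structured example, whose output set grows with $T$. Theorem 4 is a necessary and sufficient condition for quantification losses in this second regime.

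### 4.2 Multi-class Quantification

Kar et al. [10] note that SVM$^{perf}$ is computationally expensive with many classes. It also faces a statistical obstacle that no choice of loss removes.

**Theorem 9.** *If $k\ge3$, no quantification loss is consistent.*

The proof, in Appendix E, assumes only continuity. For the usual smooth losses the failure can be large, and it affects every minimizing sequence.

**Theorem 10.** *Let $p=(\frac13,\frac13,\frac13)$ and $D(q)=\sum_j\phi(q_j)$, where $\phi$ is continuous and strictly convex on $[0,1]$, differentiable on $(0,1)$, and $\phi(\frac13)=0$. This includes smoothed KLD and squared error. There is a regular distribution that admits a deterministic perfect quantifier, on which every minimizing sequence satisfies*
$$\liminf_n\ \Pr[h_{f_n}\text{ predicts class }1]\ \ge\ \tfrac13+\tfrac1{10}.$$

See Appendix F for the proof. By contrast, Theorem 5 shows that $k$ separate one-versus-rest machines with star-shaped losses recover all the prevalences, provided that no $\eta_j$ has an atom in $(0,1)$.

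## 5 Conclusion

We have determined which quantification losses make the structural SVM consistent. For binary problems and rich models, the surrogate itself supplies the preference for accuracy that hybrid measures were designed to add. For multi-class problems it is inconsistent whatever the loss, which gives a statistical reason to reduce them to binary ones. We have not analyzed the approximation error of misspecified linear models, or consistency when the smoothing parameter shrinks with the sample size.

## References

[1] J. Barranquero, J. Díez, and J. J. del Coz. Quantification-oriented learning based on reliable classifiers. *Pattern Recognition*, 48(2), 2015.

[2] P. Bartlett, M. Jordan, and J. McAuliffe. Convexity, classification, and risk bounds. *JASA*, 101, 2006.

[3] P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3, 2002.

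[4] K. Dembczyński, A. Jachnik, W. Kotłowski, W. Waegeman, and E. Hüllermeier. Optimizing the F-measure in multi-label classification: Plug-in rule approach versus structured loss minimization. *ICML*, 2013.

[5] P. Dworczak and G. Martini. The simple economics of optimal persuasion. *Journal of Political Economy*, 127(5), 2019.

[6] A. Esuli and F. Sebastiani. Optimizing text quantifiers for multivariate loss functions. *ACM TKDD*, 9(4), 2015.

[7] J. Fei and J. Luo. Common geodesics do not guarantee Fisher consistency of the structured SVM: Minimal counterexamples and a tree-metric classification. arXiv:2608.27203, 2026.

[8] G. Forman. Quantifying counts and costs via classification. *Data Mining and Knowledge Discovery*, 17(2), 2008.

[9] T. Joachims. A support vector method for multivariate performance measures. *ICML*, 2005.

[10] P. Kar, S. Li, H. Narasimhan, S. Chawla, and F. Sebastiani. Online optimization methods for the quantification problem. *KDD*, 2016. arXiv:1605.04135.

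[11] P. Kar, H. Narasimhan, and P. Jain. Online and stochastic gradient methods for non-decomposable loss functions. *NIPS*, 2014.

[12] Y. Liu. Fisher consistency of multicategory support vector machines. *AISTATS*, 2007.

[13] L. Milli, A. Monreale, G. Rossetti, F. Giannotti, D. Pedreschi, and F. Sebastiani. Quantification trees. *ICDM*, 2013.

[14] A. Moreo, A. Esuli, and F. Sebastiani. QuaPy: A Python-based framework for quantification. arXiv:2106.11057, 2021.

[15] H. Narasimhan, A. Cotter, and M. Gupta. Optimizing generalized rate metrics with three players. *NeurIPS*, 2019.

[16] H. Narasimhan, R. Vaish, and S. Agarwal. On the statistical consistency of plug-in classifiers for non-decomposable performance measures. *NIPS*, 2014.

[17] A. Nowak-Vila, A. Rudi, and F. Bach. On the consistency of max-margin losses. *AISTATS*, 2022.

[18] R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance*, 26(7), 2002.

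[19] J. V. Ryff. Measure preserving transformations and rearrangements. *J. Math. Anal. Appl.*, 31, 1970.

[20] D. Tasche. Does quantification without adjustments work? arXiv:1602.08780, 2016.

[21] D. Tasche. Fisher consistency for prior probability shift. arXiv:1701.05512, 2017.

[22] C. Villani. *Topics in Optimal Transportation*. AMS, 2003.

## A Reduction to Convex Majorants

For any number of classes, define
$$M_f=\sup_h\{D(\mathbb Eh)+\mathbb E\langle h,f\rangle\},\qquad \Pi_f(h)=M_f-\mathbb E\langle h,f\rangle .$$
The functional $\Pi_f$ is affine, is minimized by $h_f$, and satisfies
$$\Pi_f(h)\ge D(\mathbb Eh),\qquad S(f)=\Pi_f(\eta).\tag{1}$$

In the rest of this appendix, $k=2$ and $X$ has no atoms. For later use, we allow the unique zero $q_0$ of $D$ to differ from $p$. A *majorant* is a continuous convex function $\pi\ge D$ on $[0,1]$. Let $\mu$ be the law of $G(U)$, with $U$ uniform on $(0,1)$. Its mean is $p$.

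**Lemma 11.** *The function $\pi_f(q)=\min\{\Pi_f(h):\mathbb Eh=q\}$ is a majorant, it is minimized at $\mathbb Eh_f$, and*
$$S(f)=\int_0^1\Pi_f(H_u)\,du\ge\int\pi_f\,d\mu .$$
*Conversely, $S(-\pi'(V))\le\int\pi\,d\mu$ for every majorant $\pi$. Hence $S^*=\inf_\pi\int\pi\,d\mu$.*

*Proof.* We have $\pi_f(q)=M_f-\int_0^qf^\downarrow$, where $f^\downarrow$ is the decreasing rearrangement of $f$. This function is continuous and convex, and it dominates $D$ by (1). It is minimized at $\mathbb Eh_f$ because $h_f$ minimizes $\Pi_f$. The displayed formula follows from (1) and $\eta=\int_0^1H_u\,du$.

Conversely, $f=-\pi'(V)$ is integrable and non-increasing in $V$. Therefore $\mathbb E[hf]\le\pi(0)-\pi(\mathbb Eh)$, with equality for $h=H_u$. It follows that $M_f\le\pi(0)$ and $\Pi_f(H_u)\le\pi(G(u))$. Integrating over $u$ finishes the proof. ∎

One number controls both the quantification error and the classification error.

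**Lemma 12.** *Let $c_f=\inf_{0<u<1}\Pi_f(H_u)$. Then $D(\mathbb Eh_f)\le c_f$. If $G(\theta)=q_0$, then $\Pr[h_f\ne H_\theta]\le2w(c_f)$.*

*Proof.* Fix $u$ and put $c=\Pi_f(H_u)$. Each of the four labelings
$$H_u,\qquad h_f,\qquad \max(h_f,H_u),\qquad\min(h_f,H_u)$$
satisfies $hf\ge H_uf$ pointwise. By (1), all four have their means in $\{D\le c\}$, a set that also contains $q_0$. This gives $D(\mathbb Eh_f)\le c$, as well as
$$\Pr[h_f\ne H_u]=\mathbb E\max(h_f,H_u)-\mathbb E\min(h_f,H_u)\le w(c),$$
$$\Pr[H_u\ne H_\theta]=|G(u)-q_0|\le w(c).$$
Now take the infimum over $u$. The function $w$ is right-continuous, because the sublevel sets of $D$ are compact and nested. ∎

Finally, suppose that a majorant $\pi$ satisfies $\pi\le\pi_f$. Then $\Pi_f(H_u)\ge\max\{c_f,\pi(G(u))\}$, and Lemma 11 gives
$$\mathcal E(f)\ge\int(c_f-\pi)_+\,d\mu.\tag{2}$$

## B Proof of Theorem 5

**Part 1.** Since $w(c)\to0$ as $c\to0$, by Lemma 12 it suffices to show that $c_{f_n}\to0$. Take a score with $\mathcal E(f)\le1$, and define
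$$\tilde\pi(q)=\min\{t\,\pi_f(z):\ t,z\in[0,1],\ q=p+t(z-p)\}.$$
This is the lower boundary of the convex hull of the point $(p,0)$ and the graph of $\pi_f$. That hull is compact, so $\tilde\pi$ is convex and lower semicontinuous on $[0,1]$, and hence continuous. Clearly $\tilde\pi\le\pi_f$ and $\tilde\pi(p)=0$. As $D$ is star-shaped, $t\pi_f(z)\ge tD(z)\ge D(q)$. So $\tilde\pi$ is a majorant, and (2) applies to it.

If $\mu$ is the point mass at $p$, then (2) gives $c_f\le\mathcal E(f)$ and we are done.

Otherwise, since $\mu$ has mean $p$, there are $\delta,m>0$ such that $[0,p-\delta]$ and $[p+\delta,1]$ both have $\mu$-mass at least $m$. We know that $\pi_f\ge0$ and $\int\pi_f\,d\mu\le S^*+1$. So each of these intervals contains a point $z$ with $\pi_f(z)\le(S^*+1)/m$. Consequently $\tilde\pi(q)\le K|q-p|$ for $|q-p|\le\delta$, where $K=(S^*+1)/(m\delta)$ does not depend on $f$. Now (2) yields
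$$\mathcal E(f)\ge\frac{c_f}2\cdot\mu\Big(\Big\{q:|q-p|\le\min\Big(\delta,\frac{c_f}{2K}\Big)\Big\}\Big).$$
Every neighborhood of $p$ has positive $\mu$-mass, because $G$ is continuous at $\theta$. The right side is therefore a non-decreasing function of $c_f$ that is positive for $c_f>0$. Hence $c_{f_n}\to0$.

**Part 2.** After exchanging the classes if necessary, there are $p<z_0<z_1\le1$ with
$$\frac{D(z_0)}{z_0-p}>\frac{D(z_1)}{z_1-p}.$$
For small enough $c>0$, the maximum
$$\lambda=\max_{p<z\le z_1}\frac{D(z)-c}{z-p}$$
is attained at some $b\in(p,z_1)$, and $\lambda>c/p$. The line $\ell(q)=c+\lambda(q-p)$ has $\ell(0)<0$ and $\ell(p)>D(p)$. Let $a$ be the largest solution of $\ell=D$ in $(0,p)$. Then $\ell\ge D$ on $J=[a,z_1]$, with equality at $a$ and $b$.

Choose a probability measure $\rho$ with support $J$ and mean $b$, and put
$$\mu=(1-\gamma)\delta_a+\gamma\rho,\qquad\gamma=\frac{p-a}{b-a}.$$
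This measure has mean $p$. Let $X$ be uniform on $[0,1]$ and let $\eta(x)=\mu((x,1])$. Then $\mathbb E\eta=p$ and $G(U)$ has law $\mu$. The distribution is regular, since $\eta$ is strictly decreasing on $J$ and takes values in $\{0,1\}$ elsewhere.

For each $\varepsilon>0$, the function $\ell+\varepsilon+L\operatorname{dist}(\cdot,J)$ is a majorant once $L$ is large. Thus $S^*\le c$. On the other hand, every majorant satisfies
$$\int\pi\,d\mu-c=(1-\gamma)\big(\pi(a)-D(a)\big)+\gamma\big(\pi(b)-D(b)\big)+\gamma\Big(\int\pi\,d\rho-\pi(b)\Big).$$
All three terms are non-negative, the last by Jensen's inequality. By Lemma 11, all three tend to zero for $\pi_n=\pi_{f_n}$ along any minimizing sequence.

Let $\ell_n$ be a supporting line of $\pi_n$ at $b$. Its slope is at least $(\pi_n(b)-\pi_n(a))/(b-a)$, which tends to $\lambda$. The difference $g_n=\pi_n-\ell_n$ is non-negative, is non-increasing on $[a,b]$, and satisfies $\int g_n\,d\rho\to0$.

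Fix $a<z<z'<p$. Since $\rho([a,z])>0$, we get $g_n(z)\to0$, and so
$$\pi_n(z')-\pi_n(z)\ge\lambda(z'-z)-o(1).$$
For large $n$, every minimizer of the convex function $\pi_n$ therefore lies below $z'$. In particular, $\mathbb Eh_{f_n}<z'<p$. ∎

## C Proofs of Theorems 6 and 7

**Theorem 6.** A convex loss is its own smallest majorant. Lemma 11 then gives the minimizer and the value of $S^*$. Applying (2) with $\pi=D$ gives
$$\mathcal E(f)\ge\psi(c_f).\tag{3}$$
Since $\psi$ is non-decreasing, Lemma 12 yields both $\mathcal E(f)\ge\psi(D(\mathbb Eh_f))$ and the bound on $\Pr[h_f\ne h^*]$.

For the matching upper bound, fix $q$ and let $\pi=\max\{D,D(q)\}$. This majorant is minimized at $q$. So for $\varepsilon>0$, the score $f=-\pi'(V)+\varepsilon(q-V)$ has $h_f=\mathbb I[V<q]$ almost surely. The surrogate is $1$-Lipschitz in $L^1$, because $|h-\eta|\le1$. Hence
$$\mathcal E(f)\le\int(\pi-D)\,d\mu+\varepsilon=\psi(D(q))+\varepsilon.\qquad∎$$

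**Theorem 7.** Fix $q\in(0,1)$. Since $\eta$ has no atoms, $G$ is continuous and $q=G(u)$ for some $u\in(0,1)$. Consider the convex loss
$$D_q(z)=D(z)-D(q)-D'(q)(z-q),$$
whose only zero is $q$. Its surrogate $S_q$ satisfies
$$S_q\big(f+D'(q)\big)=S(f)-D(q)+D'(q)(q-p).$$
So $f_n+D'(q)$ is a minimizing sequence for $S_q$. The function $\psi$ associated with $D_q$ is positive on $(0,\infty)$, by continuity of $G$. Inequality (3) and Lemma 12, applied to $D_q$, show that
$$\Pr\big[\,\mathbb I[f_n>-D'(q)]\ne\mathbb I[V<q]\,\big]\to0.\tag{4}$$

Apply (4) on a finite grid $q_1<\dots<q_N$. Outside an event of vanishing probability, $V\in[q_i,q_{i+1})$ implies $-D'(q_{i+1})<f_n\le-D'(q_i)$. As $D'$ is continuous on $(0,1)$, refining and extending the grid proves convergence in probability.

Among labelings with mean $q$, the difference FP $-$ FN is fixed, and $\mathbb I[V<q]$ minimizes both quantities. So $\sup_h\mathcal P(h)=\sup_{0<q<1}\mathcal P(\mathbb I[V<q])$. The last claim now follows from (4) and the continuity of $\mathcal P$. ∎

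## D Proof of Theorem 8

Every $f\in\mathcal F_R$ satisfies $|f|\le R$. We use the standard identity [18]
$$A_f(q):=\max_{\mathbb Eh=q}\mathbb E[hf]=\min_{|t|\le R}\{tq+\mathbb E(f-t)_+\}.$$
It also holds for the empirical expectation $\widehat{\mathbb E}$, and we write $\widehat A_f$ for that version. Then
$$S(f)=\max_{q\in[0,1]}(D+A_f)(q)-\mathbb E[Yf],\qquad \widehat S(f)=\max_{q\in\{0,\frac1T,\dots,1\}}(\widehat D+\widehat A_f)(q)-\widehat{\mathbb E}[Yf].$$
Rounding $q$ away from $p$ to a grid point does not decrease the star-shaped loss $D$. It changes $A_f$ by at most $R/T$.

The classes $\{(f-t)_+\}$ and $\{yf\}$, with $f\in\mathcal F_R$ and $|t|\le R$, are bounded by $2R$. By contraction and the bound for kernel balls, their Rademacher complexities are $O(R/\sqrt T)$. With probability at least $1-\delta$, their empirical means are therefore uniformly within $O\big(R\sqrt{\log(2/\delta)/T}\big)$ of the true means [3]. On this event,
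$$\sup_{\mathcal F_R}|\widehat S-S|\le\|\widehat D-D\|_\infty+O\Big(R\sqrt{\log(2/\delta)/T}\Big),$$
which gives the stated inequality.

Since $S$ is $1$-Lipschitz in $L^1$, density makes the approximation term vanish as $R\to\infty$. So $\mathcal E(\hat f)\to0$ in probability, and Theorem 5 finishes the proof. ∎

## E Proof of Theorem 9

We use distributions with two noisy *blocks*, each of which confuses one pair of classes. For $i=1,2$, choose:

- a vector $v_i=e_{j_i}-e_{l_i}$, such that $v_1,v_2$ are linearly independent;
- a probability measure $\mu_i$ of mean zero whose support is an interval $I_i=[-\beta_i,\alpha_i]$, with $\alpha_i,\beta_i>0$.

The feature space contains disjoint copies of $I_1$ and $I_2$, with Lebesgue measure. On $I_i$ we set
$$\eta(x)=e_{l_i}+\mu_i((x,\alpha_i])\,v_i .$$
This block contributes mass $\beta_i$ to class $j_i$ and mass $\alpha_i$ to class $l_i$. Provided that the totals do not exceed $p$, we add noiseless intervals to bring the prevalences to $p$. The distribution is regular, since $\eta_{j_i}$ is strictly decreasing on $I_i$.

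For $s\in I_1\times I_2$, let $h_s$ predict $j_i$ on $\{x\in I_i:x<s_i\}$, predict $l_i$ on the rest of $I_i$, and predict the true class elsewhere. Then $\mathbb Eh_s=p+s_1v_1+s_2v_2$. For every coupling $\nu$ of $\mu_1$ and $\mu_2$ we have $\int h_s\,d\nu=\eta$, and so
$$S(f)=\int\Pi_f(h_s)\,d\nu(s).\tag{5}$$

Write $F(s)=D(p+s_1v_1+s_2v_2)$. A pair of continuous convex functions $\pi_i:I_i\to\mathbb R$ is *feasible* if $\pi_1(s_1)+\pi_2(s_2)\ge F(s)$ on $I_1\times I_2$. Its *cost* is $\sum_i\int\pi_i\,d\mu_i$.

**Lemma 13.** *The infimum of the cost is $S^*$. It is attained if each $\mu_i$ has atoms at both endpoints. If a pair is optimal and $s_i^*$ minimizes $\pi_i$, then some minimizing sequence has $h_{f_n}=h_{s^*}$ for all $n$.*

*Proof.* Call a labeling *admissible* if it gives no weight to classes with $\eta_j(x)=0$. Given $f$, minimize $\Pi_f$ over the admissible labelings that assign mass $\beta_i+s_i$ to class $j_i$ in block $i$. The two blocks are optimized separately. As in Lemma 11, the minimum has the form $\pi_1(s_1)+\pi_2(s_2)$ with continuous convex $\pi_i$. This pair is feasible by (1), and it costs at most $S(f)$ by (5).

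Conversely, take a feasible pair of cost $c$, with minimizers $s_i^*$. Let $f^0_{j_i}=-\pi_i'$ on block $i$, and let all other entries of $f^0$ be zero. An admissible labeling with the masses above satisfies
$$\mathbb E\langle h,f^0\rangle\le\sum_i\big(\pi_i(-\beta_i)-\pi_i(s_i)\big),$$
with equality for $h_s$. Averaging the equality gives $\mathbb E\langle\eta,f^0\rangle=\sum_i\pi_i(-\beta_i)-c$. By feasibility, $D(\mathbb Eh)+\mathbb E\langle h-\eta,f^0\rangle\le c$ for every admissible $h$.

Form $f_n$ from $f^0+h_{s^*}/n$ by subtracting $n$ from each entry with $\eta_j(x)=0$. Then $h_{f_n}=h_{s^*}$ almost surely. Suppose a labeling has inadmissible mass $m$. Moving that mass to admissible classes changes $D(\mathbb Eh)+\mathbb E\langle h,f^0\rangle$ by at most $\omega(m)$, for a bounded function $\omega$ with $\omega(0)=0$ and $\omega(m)\to0$ as $m\to0$. This holds because $D$ is uniformly continuous and $f^0$ is integrable. Hence
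$$S(f_n)\le c+\frac1n+\sup_{m\in[0,1]}\big(\omega(m)-nm\big)\longrightarrow c.$$
This proves the first and third claims.

For attainment, take pairs whose costs tend to the infimum. Shift constants so that $\min\pi_1=0$, which forces $\pi_2\ge0$. The atoms bound the endpoint values, so by convexity the functions are uniformly bounded. A subsequence converges pointwise to a convex pair that dominates $F$, and the costs converge as well. Lowering the endpoint values to the one-sided limits makes the pair continuous. It remains feasible because $F$ is continuous. ∎

**Claim 14.** *Suppose that $D$ is consistent, and let $r=\min_jp_j/4$. For any $v_1,v_2$ as above, the points $s$ satisfying*
$$F(s_1,s_2)>F(s',s_2)\quad\text{for all }0\le s'<s_1\tag{6}$$
*are dense in $(0,r)^2$.*

*Proof.* Fix $a\in(0,r)^2$ and an open disc $N$ around $a$ whose closure lies in $(0,r)^2$. Put $I_i=[-2a_i,a_i]$, and define an affine function and two tent functions:
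$$\ell(s)=-\frac12-\frac{s_1}{a_1}-\frac{s_2}{a_2},\qquad \tau_i(s_i)=\min\Big\{1-\frac{s_i}{a_i},\ 1+\frac{s_i}{2a_i}\Big\}.$$
The sum $\tau_1+\tau_2$ is non-negative and vanishes only at the corners of $I_1\times I_2$. At the three corners other than $a$, we have $\ell\ge\frac12$. By compactness, there is $K\ge1$ such that $\ell+K(\tau_1+\tau_2)>0$ on $(I_1\times I_2)\setminus N$.

Let $\varepsilon=1/(8K)$ and
$$\mu_i=(1-\varepsilon)\Big(\tfrac13\delta_{-2a_i}+\tfrac23\delta_{a_i}\Big)+\varepsilon\rho_i,$$
where $\rho_i$ has mean zero and support $I_i$. The choice of $r$ ensures that the blocks fit within $p$. The mean of $\ell+K(\tau_1+\tau_2)$ under $\mu_1\otimes\mu_2$ is at most $-\frac12+2K\varepsilon<0$.

Take an optimal pair $(\pi_1,\pi_2)$. By consistency, Lemma 13 and the independence of $v_1,v_2$, each $\pi_i$ has $0$ as its unique minimizer. Its second derivative, viewed as a measure, therefore gives positive mass to every interval $(-\gamma,\gamma)$.

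Let $\tilde\tau_i$ be the concave function that vanishes at the ends of $I_i$ and for which $-\tilde\tau_i''$ is the restriction of $\pi_i''$ to $(-\gamma,\gamma)$, rescaled to have the total mass of $-\tau_i''$. Since $-\tau_i''$ is a point mass at $0$, we have $\tilde\tau_i\to\tau_i$ uniformly as $\gamma\to0$. Fix $\gamma$ so small that
$$\chi=\ell+K(\tilde\tau_1+\tilde\tau_2)$$
is still positive outside $N$ and still has negative mean.

The function $\chi$ is the sum of a function of $s_1$ and a function of $s_2$. For small $t>0$, adding $t\chi$ to the pair keeps both members convex, by the choice of $\tilde\tau_i$, and lowers the cost. If $\pi_1+\pi_2>F$ held throughout the compact set $\overline N\cap(I_1\times I_2)$, the new pair would also be feasible for small $t$. This would contradict optimality.

So $\pi_1(s_1)+\pi_2(s_2)=F(s)$ at some $s\in\overline N\cap(I_1\times I_2)$. The function $\pi_1$ is strictly increasing on $[0,a_1]$. For $0\le s'<s_1$, we conclude that
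$$F(s',s_2)\le\pi_1(s')+\pi_2(s_2)<F(s).\qquad∎$$

We can now prove the theorem. Suppose that $k\ge3$ and that $D$ is consistent, and let
$$g(x,y)=D\big(p+xe_1+ye_2-(x+y)e_3\big).$$
First take $(v_1,v_2)=(e_1-e_2,\,e_2-e_3)$, so that $F(x,t)=g(x,t-x)$. Claim 14 and continuity give
$$g(x,t-x)\le g(t,0)\qquad\text{whenever }0\le x<t<r.$$
Next take $(v_1,v_2)=(e_2-e_1,\,e_1-e_3)$, so that $F(y,t)=g(t-y,y)$. Claim 14 provides $0<y<t<r$ with $g(t-y,y)>g(t,0)$. Setting $x=t-y$ gives a contradiction. ∎

## F Proof of Theorem 10

Use the construction of Appendix E with $v_1=e_1-e_3$, $v_2=e_2-e_3$, and the following measures.

- The measure $\mu_1$ has support $[-\frac13,0.1]$. It has an atom of mass $\frac34$ at $0.1$, and its remaining mass has conditional mean $-0.3$.
- The measure $\mu_2$ has support $[-0.22,0.22]$. It has mass $\frac13$ at each endpoint, and its remaining mass is uniform.

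The blocks contribute $\frac13$, $0.22$ and $0.32$ to the three classes, so the construction is valid. The classifier $h_{(0,0)}$ is a perfect quantifier.

By Kantorovich duality [22], the maximum of $\int F\,d\nu$ over couplings of $\mu_1,\mu_2$ is attained, and equals the infimum of the cost over continuous pairs that dominate $F$. Given such a pair, replace $\pi_1$ by $\max_{s_2}(F-\pi_2)$, and then $\pi_2$ by $\max_{s_1}(F-\pi_1)$. This preserves domination and does not raise the cost. It also makes both functions convex, since $F$ is convex. By Lemma 13, an optimal coupling $\nu$ therefore satisfies $\int F\,d\nu=S^*$.

Every coupling gives mass at least $\frac34+\frac13-1=\frac1{12}$ to each of the points $s^\pm=(0.1,\pm0.22)$. From (1) and (5), we obtain
$$\Pi_f(h_{s^\pm})-F(s^\pm)\le12\,\mathcal E(f).\tag{7}$$
Both labelings $h_{s^\pm}$ assign all of block 1 to class 1. Their prevalences are
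$$q^+=p+(0.1,\ 0.22,\ -0.32),\qquad q^-=p+(0.1,\ -0.22,\ 0.12).$$

For $j=2,3$, let $B_j$ be the part of block 1 on which $f_j\ge f_1$, and let $m_j$ be its mass. Relabeling $B_2$ as class 2 in $h_{s^+}$ does not increase $\Pi_f$. By (1) and convexity,
$$\Pi_f(h_{s^+})\ge D\big(q^++m_2(e_2-e_1)\big)\ge F(s^+)+m_2\big(\phi'(q_2^+)-\phi'(q_1^+)\big).$$
The last factor is positive because $q_2^+>q_1^+$. So (7) gives $m_2=O(\mathcal E(f))$. The same argument with $h_{s^-}$, using $q_3^->q_1^-$, gives $m_3=O(\mathcal E(f))$.

The classifier $h_f$ predicts class 1 on all of block 1 outside $B_2\cup B_3$. Since that block has mass $\frac13+\frac1{10}$, the theorem follows. ∎
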